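\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\V}{\mathbf{V}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\begin{frontmatter}

\title{Sharp Convergence Conditions and Acceleration for an Inexact Ramshaw-Mesina Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\c{C}{\i}b{\i}k and Layton gave a sufficient condition for convergence of the
Uzawa iteration with the Ramshaw-Mesina pressure update, and proposed replacing
its velocity solve by a Richardson step. For the saddle point problem
$F(u)+B^{\ast}p=f$, $Bu=0$, both methods are cases of
\[
\left\{
\begin{array}{ll}
\text{Step 1:} & A(u^{n+1}-u^{n})=\omega\,(f-F(u^{n})-B^{\ast}p^{n}),\\
\text{Step 2:} & p^{n+1}-p^{n}-\beta B(u^{n+1}-u^{n})-\alpha^{2}Bu^{n+1}=0.
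\end{array}
\right.
\]
Assume that $A$ is symmetric and coercive, $BA^{-1}B^{\ast}$ has spectrum in
$[m,M]$ with $m>0$, and $I-A^{-1}F$ is a contraction with constant $1-\eps$.
The operator $F$ may be nonsymmetric and nonlinear. We find the exact worst case
convergence factor $\rho$ on this class and, in closed form, all parameters for
which $\rho<1$. With $\kappa=M/m$, the best value of $1/(1-\rho)$ has order
$\sqrt{\kappa}/\eps$ for $\beta=0$ and order $1/\eps+\sqrt{\kappa/\eps}$ for
$\beta=1/M$. On this class the second order is optimal among all Krylov-type
methods built from the same operations.
\end{abstract}

\end{frontmatter}

\section{Introduction}

The relaxation $p_{t}+\beta\nabla\cdot u_{t}+\alpha^{2}\nabla\cdot u=0$ of the
incompressibility constraint is due to Ramshaw and Mesina \cite{RM91}, who found
it very effective in explicit flow calculations. \c{C}{\i}b{\i}k and Layton
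\cite{CL24} used it as the pressure step of an Uzawa method. For linear symmetric
problems with exact velocity solves they proved convergence, without a rate, when
\begin{equation}\label{eq:CL}
\beta\geq0,\qquad \beta+\alpha^{2}<1/M,
\end{equation}
where $M$ bounds the Schur complement. Their tests showed no gain from $\beta$.
They suggested that the gain is tied to explicit stepping, and that a Richardson
velocity step should be studied next.

We treat both velocity steps at once. For
\begin{equation}\label{eq:problem}
F(u)+B^{\ast}p=f,\qquad Bu=0,
\end{equation}
a symmetric coercive preconditioner $A$, and constants $\omega,\alpha>0$,
$\beta\in\mathbb{R}$, the iteration is
\begin{equation}\label{eq:iter}
\left\{
\begin{array}{ll}
\text{Step 1:} & A(u^{n+1}-u^{n})=\omega\,(f-F(u^{n})-B^{\ast}p^{n}),\\[3pt]
\text{Step 2:} & p^{n+1}-p^{n}-\beta B(u^{n+1}-u^{n})-\alpha^{2}Bu^{n+1}=0.
\end{array}
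\right.
\end{equation}
The method of \cite{CL24} is the case $F=A$, $\omega=1$. Richardson's step is the
case where $A$ is a multiple of the identity. We assume that $BA^{-1}B^{\ast}$
has spectrum in $[m,M]$ with $m>0$, and that $I-A^{-1}F$ is a contraction with
constant $\delta=1-\eps$. Put $\kappa=M/m$.

Section 2 gives the exact worst case convergence factor $\rho$ on this class of
problems, and a necessary and sufficient condition for $\rho<1$. For the method
of \cite{CL24} the condition is
\begin{equation}\label{eq:triangle}
\beta>-1/M,\qquad \alpha^{2}+2\beta<2/M.
\end{equation}
Section 3 determines the gain from $\beta$. For $0\leq\beta\leq1/M$, up to
absolute constants,
\[
\inf_{\omega,\alpha:\ \rho<1}\ \frac{1}{1-\rho}\ \asymp\
\frac{1}{\eps}+\sqrt{\frac{\kappa}{\eps\max\{\eps,\beta M\}}}.
\]
For example, if $\eps=1/\kappa$, raising $\beta$ from $0$ to $1/M$ lowers the
order from $\kappa^{3/2}$ to $\kappa$. No Krylov-type method using the same
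operations has a better worst case order than \eqref{eq:iter} with $\beta=1/M$.
On linear symmetric problems, in contrast, $\beta$ improves the worst case by at
most a constant factor. Section 4 proves an unbounded gain for a specific
convection problem.

\textbf{Some related work}. The closest result is \eqref{eq:CL}. For the
relaxation in time dependent flow, see \cite{MR95,CSL24}. With $\beta=0$,
\eqref{eq:iter} is the inexact Uzawa, or Arrow-Hurwicz, method. It is analyzed
for symmetric problems in \cite{BPV97,Z02}. Sufficient conditions for methods of
this kind are given in \cite{BPV00} for nonsymmetric problems and in \cite{Ba26}
for problems of Navier-Stokes type. Bai, Parlett and Wang \cite{BPW05} showed that
under-relaxation gives the order $\sqrt{\kappa}$ when $F=A$. Root conditions like
those behind the special case \eqref{eq:triangle} are standard for symmetric
matrix problems \cite{BPW05,CJ08}.

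In the variable $p-\beta Bu$, \eqref{eq:iter} is the Arrow-Hurwicz method for an
augmented Lagrangian \cite{FG83}, and $\beta=\alpha^{2}$ gives a method of Condat
and V\~{u} \cite{C13,V13}. When $F$ is a gradient, Van Scoy, Simpson-Porco and
Lessard \cite{VSL23} bound its rate numerically by matrix inequalities and leave
the choice of parameters open. Also for gradients, Salim et al.\ \cite{SCKR22},
following \cite{SBBLM17}, prove a lower bound of order $\sqrt{\kappa/\eps}$ and
attain it using Nesterov momentum and an inner Chebyshev loop; see also
\cite{OGJ25,LG26}. Our upper bounds in Theorems \ref{th:main} and \ref{th:acc} do
not require $F$ to be a gradient. The error estimate uses the small gain argument
of control theory \cite{Za66} with exponential weights, in the spirit of
\cite{LRP16}.

\section{Proof of convergence}

The setting extends that of \cite{B06,CL24}. Let $\V,P$ be real Hilbert spaces,
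complexified when spectra are used. Let $A:\V\to\V^{\ast}$ be linear, bounded,
symmetric and coercive, and give $\V$ the norm
$\|v\|=\langle Av,v\rangle^{1/2}$. Write $(\cdot,\cdot)$ and $|\cdot|$ for the
inner product and norm of $P$. Let $B:\V\to P$ be linear and bounded, let
$F:\V\to\V^{\ast}$ and $f\in\V^{\ast}$, and put $\mathcal{A}=BA^{-1}B^{\ast}$ and
$T=I-A^{-1}F$. Fix $0<m\leq M$ and $0\leq\delta<1$. We call \eqref{eq:problem}
\emph{admissible} if, for all $q\in P$ and $v,v'\in\V$,
\begin{equation}\label{eq:class}
m|q|^{2}\leq(\mathcal{A}q,q)\leq M|q|^{2},\qquad
\|T(v)-T(v')\|\leq\delta\|v-v'\|.
\end{equation}
The Stokes problem with $A=F=-\triangle$ and $B=-\nabla\cdot$ has $\delta=0$. If
$F$ is $\mu$-strongly monotone and $L$-Lipschitz in the norm defined by some
$A_{0}$, then $A=(L^{2}/\mu)A_{0}$ gives $\delta^{2}=1-\mu^{2}/L^{2}$. This
covers the Oseen problem.

The operator $J=A^{-1}B^{\ast}$ is the Hilbert space adjoint of $B$, and
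$\|Jq\|^{2}=(\mathcal{A}q,q)$. So $J$ is an isomorphism of $P$ onto
$\V_{1}=(\ker B)^{\perp}$. If $\Pi$ is the orthogonal projection onto $\ker B$,
then \eqref{eq:problem} reduces to $u=\Pi(T(u)+A^{-1}f)$, and so has a unique
solution $(u,p)$. The self-adjoint operator $W=JB$ vanishes on $\ker B$. Since
$WJ=J\mathcal{A}$, its spectrum on $\V_{1}$ lies in $[m,M]$.

Throughout, $k=1/\omega$ and
\[
g(z;d,\eta)=k(z-1)+d+\frac{\eta z}{z-1},\qquad
g_{s}(z)=g(z;1+\beta s,\alpha^{2}s).
\]
Thus $g_{0}(z)=k(z-1)+1$, and we set $|g(1;d,\eta)|=\infty$ if $\eta>0$. Define
\begin{equation}\label{eq:rho}
\rho=\max\big\{|z|:\ z\in\mathbb{C},\ |g_{s}(z)|\leq\delta
\text{ for some }s\in\{0\}\cup[m,M]\big\}.
\end{equation}
For $k>\delta$ put $d_{\ast}=2\sqrt{k\delta}-\delta<k$, and for $d>\delta$ put
\[
\Phi(d)=
\begin{cases}
\Phi_{1}(d):=\left(1-\delta^{2}/d^{2}\right)\big(\sqrt{k}+\sqrt{k-d}\big)^{2},
& d<d_{\ast},\\
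\Phi_{2}(d):=2(2k-d-\delta), & d\geq d_{\ast}.
\end{cases}
\]

We need two facts about $g=g(\cdot\,;d,\eta)$ for real $d$ and $\eta>0$. First,
$(z-1)g=kz^{2}+(d+\eta-2k)z+k-d$. By the Schur-Cohn test, both zeros lie in
$|z|<1$ if and only if
\begin{equation}\label{eq:jury}
d>0,\qquad 2d+\eta<4k.
\end{equation}
In that case the maximum principle for $1/g$ shows that $|g|>\delta$ on $|z|=1$
implies $|g|>\delta$ on $|z|\geq1$. Second, let $\zeta=z-1\neq0$,
$X=|\zeta|^{2}$, $\lambda=1-|z|^{2}$ and $d_{\lambda}=d-k\lambda$. Then
$g=d+\eta+k\zeta+\eta/\zeta$ and $2\operatorname{Re}\zeta=-(X+\lambda)$.
Expanding the square gives
\begin{equation}\label{eq:identity}
|g|^{2}=k(k-d)X+\frac{\eta\,(\eta|z|^{2}-\lambda d_{\lambda})}{X}
+(d+\eta)d_{\lambda}-2k\eta|z|^{2}.
\end{equation}

\begin{theorem}\label{th:main}
Let $\omega,\alpha>0$, $\beta\in\mathbb{R}$ and $E^{n}=\|u^{n}-u\|+|p^{n}-p|$.

(a) For each $r>\rho$ there is $C=C(r,\omega,\alpha,\beta,\delta,m,M)$ such that
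$E^{n}\leq Cr^{n}E^{0}$ for every admissible problem and every initial guess.

(b) For some finite dimensional linear admissible problem and some initial guess,
$E^{n}=\rho^{n}E^{0}$ with $E^{0}>0$.

(c) The iteration \eqref{eq:iter} converges for all admissible problems and all
initial guesses if and only if $\rho<1$. This holds if and only if
\begin{equation}\label{eq:region}
\omega(1+\delta)<2,\qquad 1+\beta M>\delta,\qquad \alpha^{2}M<\Phi(1+\beta M).
\end{equation}
\end{theorem}

\begin{proof}
(a) Put $v^{n}=u^{n}-u$, $y^{n}=J(p^{n}-p)$ and $w^{n}=T(u^{n})-T(u)$. Then
$\|w^{n}\|\leq\delta\|v^{n}\|$ and
\begin{equation}\label{eq:error}
\begin{aligned}
k(v^{n+1}-v^{n})+v^{n}+y^{n}&=w^{n},\\
y^{n+1}-y^{n}&=W\big((\alpha^{2}+\beta)v^{n+1}-\beta v^{n}\big).
\end{aligned}
\end{equation}
For $|z|>\rho$, let $R(z)$ be the function $s\mapsto1/g_{s}(z)$ of $W$, and let
$R_{1}(z)$ be the function $s\mapsto1/[(z-1)g_{s}(z)]$ of $W|_{\V_{1}}$. Both are
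analytic in $|z|>\rho$. The point $z=1$ is no exception, since the polynomial
$(z-1)g_{s}(z)$ equals $\alpha^{2}s$ there. By \eqref{eq:rho}, compactness and
the spectral theorem, there is $\delta_{1}>\delta$, independent of the problem,
with $\|R(z)\|\leq1/\delta_{1}$ on $|z|=r$.

Fix $n_{0}$. Regard \eqref{eq:error} as a linear recursion with input $w^{n}$,
and replace $w^{n}$ by $0$ for $n>n_{0}$. This leaves $v^{0},\dots,v^{n_{0}}$
unchanged. For the modified sequences put $\hat{v}=\sum_{n\geq0}v^{n}z^{-n}$ and
$\hat{w}=\sum_{n\leq n_{0}}w^{n}z^{-n}$. For large $|z|$, transforming
\eqref{eq:error} and eliminating $y$ gives
\[
\hat{v}=R(z)(\hat{w}+kzv^{0})-zR_{1}(z)\big(y^{0}-(\alpha^{2}+\beta)Wv^{0}\big).
\]
The right side is analytic in $|z|>\rho$, so the series for $\hat v$ converges
there. Let $S^{2}=\sum_{n\leq n_{0}}r^{-2n}\|v^{n}\|^{2}$. Parseval's identity on
$|z|=r$ gives
\[
S\leq(\delta/\delta_{1})S+C_{1}E^{0},
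\]
with $C_{1}$ independent of $n_{0}$ and of the problem. Hence
$\|v^{n}\|\leq C_{2}r^{n}E^{0}$ for all $n$. The first line of \eqref{eq:error}
then bounds $\|y^{n}\|\geq\sqrt{m}\,|p^{n}-p|$ in the same way.

(b) Let $z,s$ attain the maximum in \eqref{eq:rho}. Take $\V=\mathbb{C}^{2}$ and
$P=\mathbb{C}$ as real spaces, with $A=I$, $F(v)=(1-g_{s}(z))v$ and $f=0$. If
$s>0$, take $Bv=\sqrt{s}\,v_{1}$. Then
\[
u^{n}=(z^{n},0),\qquad
p^{n}=\sqrt{s}\Big(\beta+\frac{\alpha^{2}z}{z-1}\Big)z^{n}
\]
solves \eqref{eq:iter}. If $s=0$, take $Bv=\sqrt{m}\,v_{1}$, $u^{n}=(0,z^{n})$
and $p^{n}=0$.

(c) The first equivalence follows from (a) and (b). For the second we claim that,
for $k>\delta$, real $d$ and $\eta>0$,
\begin{equation}\label{eq:scalar}
|g(z;d,\eta)|>\delta\ \text{ for all }|z|\geq1
\quad\Longleftrightarrow\quad d>\delta\ \text{ and }\ \eta<\Phi(d).
\end{equation}
For $0<d<k$ put $\sigma_{\pm}=(\sqrt{k}\pm\sqrt{k-d})^{2}$. Then
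$\sigma_{+}\sigma_{-}=d^{2}$, the inequality $d<d_{\ast}$ is equivalent to
$\sigma_{-}<\delta$, and
\begin{equation}\label{eq:branches}
\Phi_{2}=\sigma_{+}+\sigma_{-}-2\delta,\qquad
\Phi_{1}=\sigma_{+}-\frac{\delta^{2}}{\sigma_{-}}
=\Phi_{2}-\frac{(\sigma_{-}-\delta)^{2}}{\sigma_{-}}.
\end{equation}
By \eqref{eq:identity} with $\lambda=0$, the left side of \eqref{eq:scalar} holds
exactly when \eqref{eq:jury} holds and
\[
\psi(X):=k(k-d)X+\eta^{2}/X+d^{2}-\eta(2k-d)>\delta^{2}
\quad\text{for }0<X\leq4.
\]
Since $\psi(\eta/k)=d^{2}$ and $\psi(4)=(2k-d-\eta/2)^{2}$, this forces
$d>\delta$ and $\eta<\Phi_{2}$. The right side of \eqref{eq:scalar} also forces
these inequalities, because $\Phi\leq\Phi_{2}$. So we may assume them. They imply
\eqref{eq:jury} and $\psi(4)>\delta^{2}$.

If $d\geq k$, then $\psi$ decreases and both sides of \eqref{eq:scalar} hold. Let
$d<k$. The convex function $\psi$ has its minimum $d^{2}-\eta\sigma_{-}$ over
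$X>0$ at $X=4\eta/(\sigma_{+}-\sigma_{-})$. So the left side of
\eqref{eq:scalar} fails exactly when
\[
\Phi_{1}\leq\eta<\sigma_{+}-\sigma_{-}.
\]
If $\sigma_{-}\geq\delta$, this range is empty by \eqref{eq:branches}. If
$\sigma_{-}<\delta$, then $\eta<\Phi_{2}<\sigma_{+}-\sigma_{-}$, so failure means
$\eta\geq\Phi_{1}$. This proves \eqref{eq:scalar}.

Next, $\Phi$ is concave on $(\delta,\infty)$. Indeed, $\Phi_{1}$ is a product of
two positive concave functions, one nondecreasing and one decreasing, so it is
concave. If $\delta>0$, then by \eqref{eq:branches} it meets the affine function
$\Phi_{2}$ at $d_{\ast}$ with the same slope. If $\delta=0$, then
$\Phi=\Phi_{2}$.

The set $|g_{0}|\leq\delta$ is the disc with center $1-\omega$ and radius
$\omega\delta$. It lies in $|z|<1$ exactly when $\omega(1+\delta)<2$, and then
$k>\delta$ and $\Phi(1)>0$. Thus $\rho<1$ implies \eqref{eq:region}, by
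\eqref{eq:scalar} at $s=M$. Conversely, assume \eqref{eq:region}. Then
$1+\beta s>\delta$ on $[0,M]$. The concave function
$\Phi(1+\beta s)-\alpha^{2}s$ is positive at $s=0$ and $s=M$, hence on $[0,M]$.
Now \eqref{eq:scalar} gives $\rho<1$.
\end{proof}

For a single linear problem, let $\varrho$ be the spectral radius of the operator
that maps the error at step $n$ to the error at step $n+1$. In the setting of
\cite{CL24}, Theorem \ref{th:main} is sharp for each problem separately.

\begin{corollary}\label{cor:exact}
Let $F=A$ and $\omega=1$, and let $m,M$ be the best constants in
\eqref{eq:class}. Then $\varrho<1$ if and only if \eqref{eq:triangle} holds. The
least value of $\varrho$ is $r_{0}=(\kappa-1)/(\kappa+3)$, attained at
$\alpha^{2}=(1+r_{0})^{2}/M$, $\beta=-r_{0}^{2}/M$. If $\beta\geq0$, then
$\varrho\geq(\kappa-1)/(\kappa+1)$, the optimal Uzawa factor.
\end{corollary}

\begin{proof}
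Take $\delta=0$ and put $c=\alpha^{2}+\beta$. Then $g_{0}=z$ and
$(z-1)g_{s}=z^{2}-(1-cs)z-\beta s$. For $r>0$, the zeros of this polynomial lie
in $|z|\leq r$ if and only if
\begin{equation}\label{eq:three}
|\beta|s\leq r^{2},\qquad s(cr-\beta)\geq r(1-r),\qquad s(cr+\beta)\leq r(1+r).
\end{equation}
These conditions are affine in $s$, so $\rho$ is attained at a zero $z$ of $g_s$
with $s\in\{m,M\}$. This $s$ is an approximate eigenvalue of $\mathcal{A}$, with
approximate eigenvectors $q_{j}$. The pairs
$(Jq_{j},\,s(\beta+\alpha^{2}z/(z-1))q_{j})$ are then approximate eigenvectors of
the error operator for $z$. With Theorem \ref{th:main}(a) this gives
$\varrho=\rho$, and \eqref{eq:region} reduces to \eqref{eq:triangle}.

Let $r>\rho$. The second condition in \eqref{eq:three} at $s=m$, and the other
two at $s=M$, give
\[
\kappa r(1-r)-r(1+r)\leq-2\beta M\leq2r^{2}.
\]
Both lower bounds follow. If $\kappa>1$, the stated parameters satisfy
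\eqref{eq:three} on $[m,M]$ with $r=r_{0}$. If $\kappa=1$, they make the
polynomial equal to $z^{2}$.
\end{proof}

\section{Proof of acceleration}

Recall that $\eps=1-\delta$ and $\kappa=M/m$. The quantity $1/(1-\rho)$ measures
the asymptotic number of steps per fixed reduction of the error. Put
\[
N(\beta)=\inf\{1/(1-\rho):\ \omega,\alpha>0,\ \rho<1\},
\]
with $\inf\emptyset=\infty$. The upper bound on $N$ rests on the following
estimate inside the unit circle.

\begin{lemma}\label{lem:inside}
Let $\delta$ be any nonnegative number, $\eta>0$ and $0<\Lambda<1$. Suppose that
$\delta+k\Lambda<d\leq k$, that $\Lambda d\leq\eta$, and that
\begin{equation}\label{eq:inside}
\max\Big\{\frac{\eta}{k},\frac{k\Lambda^{2}}{\eta}\Big\}
<(1-\Lambda)\Big(1-\frac{\delta^{2}}{(d-k\Lambda)^{2}}\Big).
\end{equation}
Then $|g(z;d,\eta)|>\delta$ whenever $|z|^{2}\geq1-\Lambda$.
\end{lemma}

\begin{proof}
First let $z\neq1$ and $\lambda=1-|z|^{2}\in[0,\Lambda]$. Since $d\leq k$, we
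have $0<d_{\lambda}\leq d|z|^{2}$. Therefore
\[
x=\frac{d_{\lambda}}{k|z|^{2}},\qquad y=\frac{\lambda d_{\lambda}}{\eta|z|^{2}}
\]
lie in $[0,1]$. In these variables \eqref{eq:identity} reads
\[
|g|^{2}=d_{\lambda}^{2}
+|z|^{2}\Big[k^{2}(1-x)X+\frac{\eta^{2}(1-y)}{X}-k\eta(2-x-y)\Big].
\]
Use the arithmetic-geometric mean inequality, and then
$|\sqrt{1-x}-\sqrt{1-y}|\leq\max\{x,y\}$. This gives
\[
|g|^{2}\geq d_{\lambda}^{2}-k\eta|z|^{2}\big(\sqrt{1-x}-\sqrt{1-y}\big)^{2}
\geq d_{\lambda}^{2}\Big(1-\frac{1}{|z|^{2}}
\max\Big\{\frac{\eta}{k},\frac{k\lambda^{2}}{\eta}\Big\}\Big).
\]
By \eqref{eq:inside} and $\lambda\leq\Lambda$, this exceeds $\delta^{2}$.
Finally, \eqref{eq:inside} gives $\eta<k$. So \eqref{eq:jury} holds, and the
maximum principle covers $|z|>1$.
\end{proof}

\begin{theorem}\label{th:acc}
Let $0\leq\beta\leq1/M$ and $\nu=\max\{\eps,\beta M\}$. Then
\begin{equation}\label{eq:acc}
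\max\Big\{\frac{1}{\eps},\ \frac14\sqrt{\frac{\kappa}{\eps\nu}}\Big\}
\leq N(\beta)\leq4\sqrt{\frac{4}{\eps^{2}}+\frac{\kappa}{\eps\nu}}.
\end{equation}
The upper bound holds with the parameters
\[
\omega=(4+\eps\kappa/\nu)^{-1/2},\qquad \alpha^{2}=\nu/(2\omega M),
\]
for which $\rho\leq1-\eps\omega/4$. For every $\beta\leq0$,
$N(\beta)\geq\sqrt{\kappa}/(3\eps)$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Here $k^{2}=4+\eps\kappa/\nu$. Put
$\Lambda=\eps/(2k)\leq1/4$. Let $s\in[m,M]$ and $\theta=s/M\in[1/\kappa,1]$. We
apply Lemma \ref{lem:inside} with $d=1+\beta s\leq2\leq k$ and
$\eta=\alpha^{2}s=k\nu\theta/2$. We have
$d-k\Lambda=(1+\delta)/2+\beta s>\delta$ and
\[
\frac{\Lambda d}{\eta}=\frac{\eps(1+\beta M\theta)}{k^{2}\nu\theta}
\leq\frac{\eps\kappa/\nu+1}{k^{2}}\leq1.
\]
The terms on the left of \eqref{eq:inside} satisfy
\[
\frac{\eta}{k}=\frac{\nu\theta}{2}\leq\frac12\max\{\eps,\beta s\},\qquad
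\frac{k\Lambda^{2}}{\eta}=\frac{\eps^{2}}{2k^{2}\nu\theta}\leq\frac{\eps}{2}.
\]
Also $d-k\Lambda\geq\sqrt{\delta}$ and $d-k\Lambda\geq\delta(1+\beta s)$. Since
$0\leq\beta s\leq1$, it follows that
\[
1-\frac{\delta^{2}}{(d-k\Lambda)^{2}}
\geq\max\Big\{\eps,\,1-\frac{1}{(1+\beta s)^{2}}\Big\}
\geq\frac34\max\{\eps,\beta s\}.
\]
The right side of \eqref{eq:inside} is thus at least
$\frac{9}{16}\max\{\eps,\beta s\}$, and the lemma applies. For $s=0$,
$|g_{0}(z)|\leq\delta$ implies $|z|\leq1-\eps\omega\leq1-\Lambda$. Hence
$\rho^{2}\leq1-\Lambda$, and $1-\rho\geq\Lambda/2=\eps\omega/4$.

\emph{Lower bounds.} Take any parameters with $\rho<1$, so that
\eqref{eq:region} holds. The disc for $s=0$ gives
$\rho\geq|1-\omega|+\omega\delta$. Therefore
\begin{equation}\label{eq:low1}
1-\rho\leq\eps,\qquad 1-\rho\leq\eps/k.
\end{equation}
With $\zeta=z-1$, the equation $g_{m}(z)=-\delta$ is
\[
k\zeta^{2}+(1+\delta+\beta m+\alpha^{2}m)\zeta+\alpha^{2}m=0.
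\]
Both roots satisfy $|\zeta|\geq1-\rho$. In modulus, the smaller root is at most
twice the product of the roots divided by their sum. As $1+\beta m>\delta$, we
get
\begin{equation}\label{eq:low2}
1-\rho\leq\frac{2\alpha^{2}m}{1+\delta+\beta m}.
\end{equation}
Next, $\Phi(d)\leq4k(1-\delta^{2}/d^{2})$ for all $d>\delta$. This is clear for
$d<d_{\ast}$. For $d\geq d_{\ast}$ we have $4k\delta\leq(d+\delta)^{2}$, so
$2k\delta^{2}\leq d^{2}(d+\delta)$, which is the required inequality. Taking
$d=1+\beta M$ gives $\alpha^{2}M<4k(1-\delta^{2}/d^{2})$. Multiply
\eqref{eq:low2} by the second bound in \eqref{eq:low1} to obtain
\[
(1-\rho)^{2}\leq\frac{8\eps}{\kappa}\,Q,\qquad
Q=\frac{1-\delta^{2}/d^{2}}{1+\delta+\beta m}.
\]
If $\beta\geq0$, then $(d+\delta)/d^{2}\leq1+\delta$, so
$Q\leq d-\delta\leq2\nu$. With \eqref{eq:low1} this proves \eqref{eq:acc}. If
$\beta\leq0$ and $\kappa\geq9$, then $d\leq1$ and $\beta m>-1/9$. So
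$Q\leq9\eps/8$ and $1-\rho\leq3\eps/\sqrt{\kappa}$. For $\kappa<9$ the same bound
follows from \eqref{eq:low1}.
\end{proof}

We now compare with other methods. Let $U_{0}=\{0\}$ and
\[
U_{n+1}=\operatorname{span}\{A^{-1}f,\ v,\ A^{-1}F(v),\ A^{-1}B^{\ast}Bv:\
v\in U_{n}\}.
\]
Call a method \emph{Krylov-type} if, started from zero, it has $u^{n}\in U_{n}$
and $p^{n}\in BU_{n}$. Examples are \eqref{eq:iter} with arbitrary variable
parameters, its Anderson acceleration and, for linear $F$, GMRES preconditioned
by $\operatorname{diag}(A,I)$. Put
\[
K=\kappa\,\frac{1+\delta}{1-\delta},\qquad
\rho_{1}=\frac{\sqrt{K}-1}{\sqrt{K}+1},\qquad
\rho_{\ast}=\max\{\delta,\rho_{1}\}.
\]
The next proof uses the familiar argument that supports spread at finite speed.
The order $\sqrt{K}$ in the lower bound is known \cite{SBBLM17,SCKR22}; we give a
short direct construction.

\begin{theorem}\label{th:opt}
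There is a linear admissible problem, posed in sequence spaces, on which every
Krylov-type method started from zero has $E^{n}\geq\rho_{\ast}^{\,n}$ for all
$n$. Moreover, $N(1/M)<12/(1-\rho_{\ast})$.
\end{theorem}

\begin{proof}
Write $\ell^{2}=\ell^{2}(\mathbb{Z})$, let $e_{0}$ be the unit sequence at index
$0$, and take $A=I$. We give one problem for $\rho_1$ and one for $\delta$.

First let $\V=\ell^{2}\times\ell^{2}$, $P=\ell^{2}$,
$F(v,w)=((1+\delta)v,(1-\delta)w)$ and
\[
B(v,w)_{j}=\tfrac12\sqrt{m}\,(v_{j}+v_{j+1})+\tfrac12\sqrt{M}\,(w_{j}-w_{j+1}).
\]
The Fourier symbol of $BB^{\ast}$ is $m\cos^{2}(t/2)+M\sin^{2}(t/2)$, so
\eqref{eq:class} holds. Let $p_{j}=\rho_{1}^{|j|}$. For $j\neq0$,
\[
(BF^{-1}B^{\ast}p)_{j}=\frac{\rho_{1}^{|j|-1}}{4}
\Big[\frac{m(1+\rho_{1})^{2}}{1+\delta}-\frac{M(1-\rho_{1})^{2}}{1-\delta}\Big]=0.
\]
So $BF^{-1}B^{\ast}p=ce_{0}$ for some $c$. Take
$f=cF(e_{0}/\sqrt{m},e_{0}/\sqrt{M})$. Then $BF^{-1}f=ce_{0}$, so $p$ is the
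exact pressure. By induction, elements of $U_{n}$ are supported in $|j|<n$. Hence
$p^{n}$ vanishes at index $n$, and $E^{n}\geq\rho_{1}^{n}$.

Second, let $\V=\ell^{2}\times\mathbb{R}$, $P=\mathbb{R}$, $B(v,x)=\sqrt{m}\,x$,
$F(v,x)=((v_{j}-\delta v_{j-1})_{j},x)$ and $f=(e_{0},0)$. The solution has
$v_{j}=\delta^{j}$ for $j\geq0$, while elements of $U_{n}$ vanish at index $n$.
So $E^{n}\geq\delta^{n}$.

Finally, $1/(1-\rho_{\ast})\geq\max\{1/\eps,\frac12\sqrt{\kappa/\eps}\}$. By
\eqref{eq:acc} with $\nu=1$, $N(1/M)\leq4\sqrt{8}/(1-\rho_{\ast})$.
\end{proof}

Among linear problems, this gain in worst case order requires nonsymmetry.

\begin{proposition}\label{prop:sym}
Consider only admissible problems with $F$ linear and symmetric. The parameters
$\beta=0$, $\omega=(4+\eps\kappa)^{-1/2}$, $\alpha^{2}=1/(\omega M)$ give
$1-\varrho\geq\eps\omega/4>(1-\rho_{\ast})/12$ on all of them. For any
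$\omega,\alpha,\beta$, one of them has $\varrho\geq\rho_{\ast}$.
\end{proposition}

\begin{proof}
The operator $A^{-1}F$ is self-adjoint with spectrum in $[\eps,2]$. Put
$H=k(z-1)+A^{-1}F$. A number $z$ lies outside the spectrum of the error operator
if
\[
\begin{pmatrix}H&J\\-\alpha^{2}zB&z-1\end{pmatrix}
\]
is invertible. We check this for $|z|>1-\eps/(4k)$.

Suppose $z$ is real and positive. Then $H\geq3\eps/4$, and the Schur complement
is $z-1+\alpha^{2}zBH^{-1}J$. It is coercive for $z\geq1$. For $z<1$ we have
$H\leq2$ and $z\geq1/2$, so it is at least $-\eps/(4k)+k/(4\kappa)>0$.

For the remaining $z$, eliminating the pressure leaves $(z-1)H+\alpha^{2}zW$.
Each point of the numerical range of this operator has the form
\[
kz^{2}+(d+\eta-2k)z+k-d,\qquad d\in[\eps,2],\quad \eta\in[0,k].
\]
As $k\geq2$, these polynomials have no negative zeros. Their nonreal zeros have
squared modulus $1-d/k\leq(1-\eps/(4k))^{2}$. So none of them vanishes at $z$. By
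compactness the numerical range is bounded away from $0$, and the operator is
invertible. Thus $1-\varrho\geq\eps\omega/4$, which exceeds
$(1-\rho_{\ast})/12$ as in the proof of Theorem \ref{th:opt}.

For the last claim, the first problem in that proof is symmetric and has
$\varrho\geq\rho_{1}$. If $\ker B\neq\{0\}$, one of the choices
$F=(1\pm\delta)A$ has $\varrho\geq|1-\omega|+\omega\delta\geq\delta$.
\end{proof}

\section{Two Tests}

Both tests are analytical; no new computations are reported.

The first is the Taylor-Hood cavity calculation of \cite{CL24}, which uses
$\alpha^{2}=1.5$. There $M\leq1$, because
$\|\nabla\cdot v\|_{L^{2}}\leq\|\nabla v\|_{L^{2}}$ on $H_{0}^{1}$. With this
bound, \eqref{eq:CL} covers none of the tabulated runs, which have
$0\leq\beta\leq0.2$. Corollary \ref{cor:exact} covers all of them. Divergence was
observed for larger $\beta$, and the corollary places its onset at
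$\beta=1/M-3/4\geq1/4$.

The second models one implicit time step of linearized inviscid flow,
\[
u+(\gamma/\ell)\,\partial_{x}u+\nabla p=f,\qquad \nabla\cdot u=0,
\]
on the $2\pi$-periodic square. We use the Fourier modes $\xi\in\mathbb{Z}^{2}$
with $0<|\xi|\leq\ell$, where $\ell\geq1$ is an integer. Then $\gamma$ is the
Courant number. Step 1 is fully explicit, that is, $A=I$ in $L^{2}$.

\begin{proposition}\label{prop:flow}
Let $0\leq\gamma\leq\sqrt{\ell}$. The parameters $\omega=1/(3\ell)$ and
$\alpha^{2}=\beta=1/\ell$ give $1-\varrho\geq1/(12\ell)$. If $\beta=0$, then for
all $\omega,\alpha>0$,
\[
1-\varrho\leq\frac{\sqrt{8}}{\ell\sqrt{1+\gamma^{2}}}.
\]
\end{proposition}

\begin{proof}
Put $a=1+i\gamma\xi_{1}/\ell$ and $s=|\xi|^{2}$. The mode $\xi$ contributes the
solenoidal eigenvalue $1-\omega a$ and the two zeros of
$g(z;a+\beta s,\alpha^{2}s)$.

Take the stated parameters and put $\theta=s/\ell\in[1/\ell,\ell]$. Then
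$|a|^{2}=|2-a|^{2}\leq1+\theta$, and so $|1-\omega a|^{2}\leq1-4/(9\ell)$. Each
of the two zeros satisfies $g(z;2+\theta,\theta)=2-a$. Apply Lemma
\ref{lem:inside} with
\[
k=3\ell,\quad \Lambda=1/(6\ell),\quad d=2+\theta,\quad \eta=\theta,\quad
\delta=\sqrt{1+\theta}.
\]
Here $d-k\Lambda=3/2+\theta\geq\sqrt{2}\,\delta$, $d\leq k$ and
$\Lambda d\leq\theta/2$. The left side of \eqref{eq:inside} is at most $1/3$ and
the right side is at least $5/12$. Hence $\varrho^{2}\leq1-1/(6\ell)$, which
gives the first claim.

Now let $\beta=0$. We may assume $\varrho<1$. If $c_{2}z^{2}+c_{1}z+c_{0}$ has
both zeros in $|z|<1$, the Schur-Cohn test gives
$|\bar{c}_{2}c_{1}-c_{0}\bar{c}_{1}|<|c_{2}|^{2}-|c_{0}|^{2}$. For
$\xi=(\ell,0)$ the polynomial is $kz^{2}+(a+\eta-2k)z+k-a$, with $a=1+i\gamma$
and $\eta=\alpha^{2}\ell^{2}$. The test reads $|a\eta-D|<D$, where
$D=2k-|a|^{2}$. Squaring gives $\alpha^{2}\ell^{2}(1+\gamma^{2})<2D<4k$. For
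$\xi=(0,1)$ we have $a=s=1$. This gives $1-\varrho\leq1/k$ and, as in
\eqref{eq:low2}, $1-\varrho\leq2\alpha^{2}$. Therefore
$(1-\varrho)^{2}\leq2\alpha^{2}/k<8/(\ell^{2}(1+\gamma^{2}))$.
\end{proof}

So the gain grows at least in proportion to the Courant number. At
$\gamma=\sqrt{\ell}$, the Ramshaw-Mesina update has $1/(1-\varrho)\leq12\ell$,
while every convergent choice with $\beta=0$ has
$1/(1-\varrho)\geq\ell^{3/2}/3$.

\section{Conclusion}

Under \eqref{eq:class}, condition \eqref{eq:region} describes exactly which
constant parameters make the Ramshaw-Mesina iteration converge on every problem.
The results also make the suggestion of \cite{CL24} precise. With exact symmetric
solves, $\beta>0$ never beats the best Uzawa factor. With a Richardson step on
linear symmetric problems, $\beta$ does not change the worst case order. Once
nonsymmetric terms are treated explicitly, $\beta=1/M$ improves the worst case by
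a factor of order $\min\{\sqrt{\kappa},\eps^{-1/2}\}$ and attains the optimal
order for Krylov-type methods. These comparisons concern asymptotic convergence
factors. We have not estimated the constant $C$ in Theorem \ref{th:main}, nor
optimized the constants in \eqref{eq:acc}.

\end{document}
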